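# THE OPTIMAL EVALUATION COMPLEXITY OF UNSCALED KKT POINTS UNDER A ŁOJASIEWICZ INEQUALITY, FOR MODELS OF EVERY ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dimension-free evaluation complexity of computing an unscaled KKT point with primal accuracy $\epsilon_P$ and dual accuracy $\epsilon_D$ is determined for degenerate nonconvex problems. It is assumed that the $p$th derivatives are Lipschitz continuous and that a nearly feasible point is given. Near the feasible set, the objective is bounded below and has bounded gradient, and the squared infeasibility satisfies a Łojasiewicz inequality with exponent $\tau\in[1/2,1)$. With $\nu=2(1-\tau)(p+1)$, the optimal number of evaluations is of order
$$\min\Big[\epsilon_P^{-(2\tau-1)/p}\epsilon_D^{-(p+1)/p},\ \epsilon_D^{-\nu/(\nu-1)}\Big]+\log\log(1/\epsilon_P),$$
where the second entry is present only if $\nu>1$. For equal tolerances this is $\epsilon^{-1-2\tau/p}$. The upper bound is attained by an algorithm that minimizes its models globally. The lower bound holds for all randomized algorithms. It uses inequality constraints and sufficiently large fixed constants in the assumptions, and in the borderline case $\nu=1$ it requires $\log(1/\epsilon_P)\le\epsilon_D^{-1/2}$.

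**Key words.** nonlinear programming, complexity, lower bounds, approximate KKT point, Łojasiewicz inequality

**AMS subject classifications.** 90C30, 90C60, 65K05, 68Q25

## 1. Introduction.

The evaluation complexity of smooth unconstrained minimization is well understood. With Lipschitz continuous $p$th derivatives, a gradient of norm at most $\epsilon$ can be found in $O(\epsilon^{-(p+1)/p})$ evaluations [3], and no algorithm does better in high dimension [5]. For general constraints, Cartis, Gould, and Toint [6, 7, 8] obtained bounds for KKT conditions scaled by the size of the multipliers. Unscaled conditions can be met at the unconstrained rate for inequality constraints satisfying the Mangasarian–Fromovitz condition [17]. Bounds for quadratic penalty methods are given in [13] and, under a Polyak–Łojasiewicz condition, in [12].

Birgin, Gardenghi, Martínez, Santos, and Toint [2] asked what unscaled conditions cost when the constraints are degenerate. Their weakest regularity assumption is a Łojasiewicz inequality for the squared infeasibility, under which Lagrange multipliers need not exist. They obtained the bound $O(\epsilon^{-2-3/p})$ for this case. Their analysis does not say how much of this cost is unavoidable, or whether high-order derivatives can remove it.

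This paper answers both questions. Let $\tau\in[1/2,1)$ be the Łojasiewicz exponent, and define
$$\gamma=2\tau-1,\qquad \omega=1-\gamma,\qquad \nu=(p+1)\omega,$$
$$\Lambda=\begin{cases}\epsilon_P^{-\gamma/p}\epsilon_D^{-(p+1)/p}&\text{if }\nu\le1,\\[2pt] \min\big[\epsilon_P^{-\gamma/p}\epsilon_D^{-(p+1)/p},\ \epsilon_D^{-\nu/(\nu-1)}\big]&\text{if }\nu>1.\end{cases}\tag{1.1}$$
Assumptions A1–A3 below concern smoothness, a nearly feasible start, bounds on the objective, and the Łojasiewicz inequality. Under them we prove that the worst-case complexity is
$$\Theta\big(\Lambda+\log\log(1/\epsilon_P)\big).\tag{1.2}$$
Only evaluations are counted, and our algorithm minimizes its models globally. The lower bound allows the dimension and the number of inequality constraints to grow. It needs the constants in the assumptions to exceed a value depending on $p$ and $\tau$, and it needs $\log(1/\epsilon_P)\le\epsilon_D^{-1/2}$ when $\nu=1$.

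The formula contains a threshold. If $\nu<1$, every algorithm pays a power of $1/\epsilon_P$. If $\nu>1$, which holds for any $\tau$ once $p$ is large enough, the cost of degeneracy saturates. Further primal accuracy then costs only an additive $\log\log(1/\epsilon_P)$, even though the multipliers may diverge.

Several ingredients are borrowed. Placing Taylor models inside a nonsmooth penalty goes back to [6, 9], and penalties with fractional powers are classical [16]. The last phase of our algorithm is related to Ekeland's principle [11] and to the trapping arguments of [4, 14]. Hiding a chain of random directions follows [5], and doubly logarithmic lower bounds go back to [18]. The main new ingredient is a hard function organized as a binary counter. It has smooth approximations at all scales, none of which reveals the hidden directions prematurely. This allows hardness and the Łojasiewicz inequality to coexist.

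Section 2 presents the problem, the algorithm, and its stopping criterion. Upper bounds are proved in section 3 and lower bounds in section 4. Section 5 discusses the results, including the different behavior of equality constraints, and section 6 concludes.

*Notation.* The symbol $\|\cdot\|$ stands for the Euclidean norm and the tensor norms it induces, and $y_+$ is the componentwise positive part of $y$. The columns of $\nabla c$ are the gradients of the components of $c$. Logarithms are in base 2 unless a base is shown.

## 2. The problem and an algorithm for its solution.

We study
$$\min_{x\in\mathbb R^n}f(x)\quad\text{s.t.}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\le0,\tag{2.1}$$
with $m$ equalities and $q$ inequalities. Write $c=(c_{\mathcal E},c_{\mathcal I})$, $\mathcal K=\{0\}^m\times\mathbb R^q_-$, and
$$v(x)=\operatorname{dist}(c(x),\mathcal K),\qquad\theta(x)=v(x)^2,\qquad\mathcal L=\{x\mid v(x)\le1\}.$$
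Throughout, $\epsilon_P,\epsilon_D\in(0,1/2]$.

**Definition 1.** *A point $x$ is an $(\epsilon_P,\epsilon_D)$-KKT point if $v(x)\le\epsilon_P$ and there are $\lambda\in\mathbb R^m$ and $\mu\in\mathbb R^q_+$ such that*
$$\|\nabla f(x)+\nabla c_{\mathcal E}(x)\lambda+\nabla c_{\mathcal I}(x)\mu\|\le\epsilon_D,\qquad\mu_i=0\ \text{ whenever }[c_{\mathcal I}(x)]_i<-\epsilon_P.$$

This test is unscaled. The approximate KKT points computed in [2] satisfy it, and limits of such points as the tolerances vanish are AKKT points [1].

**Assumption A1.** The $p$th derivatives of $f$ and of the vector function $c$ are Lipschitz continuous on $\mathbb R^n$ with constant $L\ge1$, where $p\ge1$.

**Assumption A2.** A point $x_0$ with $v(x_0)\le1/4$ is given. For all $x\in\mathcal L$, $f(x)\ge f(x_0)-\Delta$ and $\|\nabla f(x)\|\le\kappa_\nabla$.

**Assumption A3.** For all $x\in\mathcal L$, $\theta(x)^\tau\le\kappa\|\nabla\theta(x)\|$, where $\tau\in[1/2,1)$.

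The level defining $\mathcal L$ is a normalization, since $c$ can be rescaled. Suppose that the Łojasiewicz inequality [15] holds locally at every feasible point, as in [2], and that some positive level set of $\theta$ is compact. A finite covering then gives A3 after rescaling. If $x_0$ is not available, one may first minimize $\theta$ as in Phase 1 of [2]. Under the assumptions made there, $O(\epsilon_D^{-(p+1)/p})$ evaluations yield either such a point or a point with $v>1/4$ and $\|\nabla\theta\|\le\epsilon_D$.

Assumption A3 says that
$$\|\nabla v(x)\|\ge v(x)^\gamma/(2\kappa)\qquad\text{if }0<v(x)\le1.\tag{2.2}$$
By Peano's theorem, a unit-speed steepest descent curve of $v$ leaves each such point and can be continued while $v>0$. Along it, $v^\omega$ decreases at rate at least $\omega/(2\kappa)$. If $\mathcal F$ is the feasible set, we obtain the familiar error bound
$$\operatorname{dist}(x,\mathcal F)\le(2\kappa/\omega)\,v(x)^\omega\qquad(x\in\mathcal L).\tag{2.3}$$

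Our merit function uses a concave penalty:
$$P(x)=f(x)+\varphi(v(x)),\qquad\varphi(t)=M(t+\epsilon_P)^\omega,\qquad M=\frac{\max[8,\,8\Delta,\,20\kappa(\kappa_\nabla+1)]}{\omega}.$$
Let $T_f(x,s)$ and $T_c(x,s)$ be the Taylor polynomials of degree $p$ at $x$. By A1, their errors are at most $L\|s\|^{p+1}$, and the errors of their gradients are at most $L\|s\|^p$. Define the models
$$\bar v(x,s)=\operatorname{dist}(T_c(x,s),\mathcal K)+L\|s\|^{p+1},\qquad\bar P(x,s)=T_f(x,s)+L\|s\|^{p+1}+\varphi(\bar v(x,s)).$$
Then $\bar P(x,0)=P(x)$ and $0\le\bar v(x,s)-v(x+s)\le2L\|s\|^{p+1}$. Moreover, $\varphi(t+h)-\varphi(t)\le M\min[h^\omega,\epsilon_P^{-\gamma}h]$ for $t,h\ge0$. Hence, for $\|s\|\le1$,
$$0\le\bar P(x,s)-P(x+s)\le E(\|s\|),\qquad E(t)\stackrel{\rm def}{=}4LM\min\big[t^\nu,\ \epsilon_P^{-\gamma}t^{p+1}\big].\tag{2.4}$$

Set $\epsilon_*=\epsilon_D^{(p+1)/(\nu-1)}$ if $\nu>1$ and $\epsilon_*=0$ otherwise, and let $\bar\epsilon=\max[\epsilon_P,\epsilon_*]$. Using $(p+1)\gamma=p+1-\nu$, one checks that
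$$\Lambda=\bar\epsilon^{\,-\gamma/p}\epsilon_D^{-(p+1)/p}\qquad\text{and}\qquad\epsilon_D^{p+1}\le\bar\epsilon^{\,\nu-1}.\tag{2.5}$$
We call the tolerances *saturated* if $\epsilon_P<\epsilon_*$. Let $\kappa_r$ be the largest number not exceeding $1/(8LM)$ which, in the saturated case, also satisfies
$$32LM\kappa_r^{\nu-1}\le2^{-(\nu-1)-1/(\nu-1)}.\tag{2.6}$$
Finally, define
$$r=\kappa_r(\bar\epsilon^{\,\gamma}\epsilon_D)^{1/p},\qquad r_*=\frac{\kappa_r}{8}\min\big[(\epsilon_P^\gamma\epsilon_D)^{1/p},\ \epsilon_P^{1/(p+1)}\big]\le\frac r8.$$
The first entry attains this minimum exactly when $\epsilon_D^{p+1}\le\epsilon_P^{\nu-1}$. Thus $r_*=r/8$ in the unsaturated case. In the saturated case, $r=\kappa_r\epsilon_D^{1/(\nu-1)}$ and $r/r_*\le8/\epsilon_P$.

**Algorithm 2.1.** An *iteration with radius $r_k$ and weight $\rho_k$* evaluates $f$, $c$, and their first $p$ derivatives at $x_k$. It then computes a global solution $s_k$ of
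$$\min_s\ \bar P(x_k,s)+\rho_k\|s\|\quad\text{s.t.}\quad\|s\|\le r_k,\quad\bar v(x_k,s)\le1,\tag{2.7}$$
and sets $x_{k+1}=x_k+s_k$. Whenever $\|s_k\|\le r_*$, **stop** and return $x_{k+1}$.

- **Phase 1 (descent).** Starting from $x_0$, perform iterations with radius $r$ and weight $\epsilon_D/4$ until one of them gives $\|s_k\|\le r/8$.
- **Phase 2 (refinement).** For $j=1,2,\dots$, perform one iteration with radius $r/4$ and weight $(1/2-2^{-j-2})\epsilon_D$.

### 2.1. The meaning of the stopping criterion.

We first record what a single iteration achieves.

**Lemma 2.1.** *Suppose that A1–A2 hold. Then every iteration is well defined, and*
$$v(x_{k+1})\le\bar v(x_k,s_k)\le1/2,\qquad P(x_{k+1})\le P(x_k)-\rho_k\|s_k\|.\tag{2.8}$$
*Moreover, if $v(y)\le1/2$ and $\|y-x_k\|\le r_k$, then*
$$P(x_{k+1})\le P(y)+\rho_k\|y-x_{k+1}\|+E(\|y-x_k\|).\tag{2.9}$$

*Proof.* By induction, the feasible set of (2.7) contains $0$, and it is compact. Comparing $s_k$ with $0$ and using (2.4) gives the second part of (2.8) and $\bar P(x_k,s_k)\le P(x_0)$.

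Since $x_{k+1}\in\mathcal L$, A2 then yields $\varphi(\bar v(x_k,s_k))\le\Delta+\varphi(1/4)$. As $\varphi'\ge M\omega/2\ge4\Delta$ on $[0,1]$, the first part of (2.8) follows.

Finally, $\bar v(x_k,y-x_k)\le1/2+2Lr^{p+1}\le1$, so $y-x_k$ is feasible for (2.7). Comparing it with $s_k$ and using (2.4) and the triangle inequality gives (2.9). ∎

**Lemma 2.2.** *Suppose that A1–A3 hold. If $\|s_k\|\le r_*$, then $x_{k+1}$ is an $(\epsilon_P,\epsilon_D)$-KKT point.*

*Proof.* Neither constraint of (2.7) is active at $s_k$. By the sum and chain rules [10, section 2.3], there is a subgradient $u$ of $\operatorname{dist}(\cdot,\mathcal K)$ at $T_c(x_k,s_k)$ such that $(\lambda,\mu)=\varphi'(\bar v(x_k,s_k))u$ satisfies
$$\|\nabla_sT_f+\nabla_sT_c\,(\lambda,\mu)\|\le\rho_k+(1+M\epsilon_P^{-\gamma})(p+1)L\|s_k\|^p.$$
Here $\|(\lambda,\mu)\|\le M\epsilon_P^{-\gamma}$ and $\mu\ge0$. The true dual residual at $x_{k+1}$ is therefore at most
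$$\epsilon_D/2+2(p+2)LM\epsilon_P^{-\gamma}r_*^p\le\epsilon_D.$$
Also, $\mu_i=0$ whenever the corresponding component of $T_c$ is negative. This is the case if $[c_{\mathcal I}(x_{k+1})]_i<-\epsilon_P$, because $Lr_*^{p+1}\le\epsilon_P$.

Suppose now that $v(x_{k+1})>\epsilon_P$. Follow a steepest descent curve of $v$ from $x_{k+1}$ until either its length $\ell$ equals $r_*$ or $v=\epsilon_P/4$. Let $y$ be the endpoint, and let $B=\varphi(v(x_{k+1}))-\varphi(v(y))$.

On this curve $v/(v+\epsilon_P)\ge1/5$, so (2.2) gives
$$B\ge M\omega\ell/(10\kappa)\ge2(\kappa_\nabla+1)\ell.$$
Since $f(y)\le f(x_{k+1})+\kappa_\nabla\ell$ and $\|y-x_k\|\le2r_*\le r_k$, (2.9) implies
$$E(2r_*)\ge B-(\kappa_\nabla+1)\ell\ge B/2.$$
If $\ell=r_*$, then $B/2\ge r_*$. Otherwise,
$$B\ge\varphi(\epsilon_P)-\varphi(\epsilon_P/4)\ge\tfrac38M\omega\epsilon_P^\omega\ge2\epsilon_P^\omega.$$
But the definition of $r_*$ gives $E(2r_*)\le\min[r_*/4,\ \epsilon_P^\omega/8]$. Both cases are therefore impossible. ∎

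## 3. Finite termination and complexity.

We bound the two phases in turn.

**Lemma 3.1.** *Under A1–A2, Phase 1 performs at most $32(\Delta+M)\Lambda/\kappa_r+1$ iterations. In the unsaturated case, the algorithm stops at the last of them.*

*Proof.* By (2.8), every iteration but the last reduces $P$ by at least $\epsilon_Dr/32=\kappa_r/(32\Lambda)$. The total reduction is at most $\Delta+\varphi(1/4)\le\Delta+M$. The second statement follows from $r_*=r/8$. ∎

The next lemma shows that, after one short step, increasing the weights forces the remaining path to collapse.

**Lemma 3.2.** *Under A1–A2, Phase 2 performs at most $\lceil\log_\nu\log(16/\epsilon_P)\rceil$ iterations in the saturated case.*

*Proof.* Renumber the iterations so that the last one of Phase 1 has index $0$. Then $\rho_{j+1}-\rho_j=2^{-j-3}\epsilon_D$ for $j\ge0$. Suppose that $s_0,\dots,s_k$ have been computed, with $k\ge1$, and let $\ell_j=\sum_{i=j}^k\|s_i\|$.

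If $j<k$ and $\ell_j\le r_j$, then (2.8) and (2.9) with $y=x_{k+1}$ give
$$\rho_{j+1}\ell_{j+1}\le P(x_{j+1})-P(x_{k+1})\le\rho_j\ell_{j+1}+4LM\ell_j^\nu.$$
Using $r^{\nu-1}=\kappa_r^{\nu-1}\epsilon_D$ and (2.6), we obtain
$$\ell_{j+1}/r\le2^{\,j-(\nu-1)-1/(\nu-1)}(\ell_j/r)^\nu.\tag{3.1}$$

We claim that $\ell_1\le r/4$, and argue by induction on $k$. If $\sum_{i=1}^{k-1}\|s_i\|\le r/4$, then $\ell_0\le r/8+r/4+r/4\le r$. So (3.1) applies with $j=0$. It proves the claim, because $(\nu-1)+1/(\nu-1)\ge2$.

Consequently (3.1) holds for all $j<k$. Starting from $\ell_0\le r$, induction on $j$ gives
$$\ell_j\le r\,2^{\,1-\nu^j-j/(\nu-1)}.$$
In particular $\|s_k\|\le r\,2^{1-\nu^k}$, which is at most $r_*$ once $\nu^k\ge\log(16/\epsilon_P)$. ∎

Lemmas 2.2, 3.1, and 3.2 together prove the upper bound.

**Theorem 3.3.** *Suppose that A1–A3 hold. Then Algorithm 2.1 returns an $(\epsilon_P,\epsilon_D)$-KKT point after at most*
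$$\frac{32(\Delta+M)}{\kappa_r}\,\Lambda+1+\Big\lceil\log_\nu\log\frac{16}{\epsilon_P}\Big\rceil\tag{3.2}$$
*evaluations of $f$, $c$, and their first $p$ derivatives. The last term is present only in the saturated case.*

Łojasiewicz exponents are rarely known, but this does not affect the order of the bound.

**Corollary 3.4.** *Under A1–A3, the bound $O(\Lambda+\log\log(1/\epsilon_P))$ is attained by an algorithm that knows none of $\tau$, $L$, $\kappa$, $\kappa_\nabla$, and $\Delta$.*

*Proof.* For integers $i,k\ge1$, define trial $(i,k)$ as follows.

1. Replace $L,\kappa,\kappa_\nabla,\Delta$ by $2^i$.
2. Take the largest exponent in $[1/2,1-2^{-i}]$ for which (3.2) is at most $2^k$. Skip the trial if no exponent qualifies.
3. Run at most $2^k$ iterations, abandoning the run if (2.7) is infeasible.
4. Test the output against Definition 1 with one more evaluation.

The largest exponent exists because (3.2) is lower semicontinuous in $\tau$, saturation being an open condition.

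Let $i_0$ be the least index with $2^{i_0}\ge\max[L,\kappa,\kappa_\nabla,\Delta,1/(1-\tau)]$. Let $k_0$ be the least index such that $2^{k_0}$ bounds (3.2) for the true $\tau$ and the constants $2^{i_0}$. Since A3 persists when $\tau$ is increased, trial $(i_0,k_0)$ succeeds. Running the trials in order of $i+k$ therefore costs at most $2^{i_0+k_0+2}$ evaluations, and $i_0$ does not depend on the tolerances. ∎

## 4. Lower bounds.

In this section, an *algorithm* is any measurable rule that chooses each query point from a random seed and the previous answers. An answer consists of the values and the derivatives of all orders of $f$ and $c$. The returned point counts as a query. The letter $C$ denotes constants that depend only on $p$ and $\tau$.

### 4.1. A hard function with approximations at every scale.

Fix $J\ge1$ and positive radii $R_1,\dots,R_J$ with $3/2\le R_{l+1}/R_l\le3$. Set
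$$D_0=0,\qquad D_l=2D_{l-1}+36R_l,\qquad N=2(2^J-1),\qquad d=1440N^2.$$
Fix three nondecreasing $C^\infty$ functions:

- $\chi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$;
- $h$, convex, equal to $1$ on $[0,1/2]$, with $h(t)=t$ for $t\ge3/2$;
- $\zeta$, with $\zeta(t)=t^2/2$ on $[0,12]$, constant on $[13,\infty)$.

For $\xi\in\mathbb R^d$, let $\pi(\xi)=6\xi/h(\|\xi\|)$. Then $\|\pi\|\le6$, and $\pi$ is constant along rays where $\|\xi\|\ge3/2$. The derivatives of $\pi$ and of $\zeta(\|\cdot\|)$ are bounded independently of the dimension, because a directional derivative involves only a two-dimensional subspace.

The variable $x$ consists of $2J$ blocks $x_1,x_1',\dots,x_J,x_J'\in\mathbb R^d$, and $X_l$ denotes the first $2l$ of them. Define
$$Q_l=R_l\,\zeta(\|X_l\|/R_l)\quad(l<J),\qquad Q_J=\|X_J\|^2/(2R_J).$$

Take a complete binary tree with its root at level $J$ and its leaves at level $0$. The children of a node $\sigma$ are $\sigma0$ and $\sigma1$. Each node $\sigma$ at level $l\ge1$ carries two unit vectors $u_\sigma,u_\sigma'$, called *keys*. All $N$ keys are independent and uniform on the unit sphere of $\mathbb R^d$. Put
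$$\alpha_\sigma=u_\sigma^T\pi(x_l/R_l),\qquad\beta_\sigma=u_\sigma'^{\,T}\pi(x_l'/R_l),\qquad A_\sigma=\chi(\beta_\sigma).$$
At the leaves set $A_\sigma=1$ and $F_\sigma=0$. At level $l\ge1$ set
$$\begin{aligned}F_\sigma={}&(1-\chi(\alpha_\sigma))\big[F_{\sigma0}+R_lA_{\sigma0}(\alpha_\sigma+6)\big]\\&+\chi(\alpha_\sigma)\big[D_{l-1}+12R_l+F_{\sigma1}+R_lA_{\sigma1}(\beta_\sigma+6)\big]+R_l\chi(2\alpha_\sigma)(\alpha_\sigma+6).\end{aligned}\tag{4.1}$$
Informally, finishing the first subtree exposes $u_\sigma$. Raising $\alpha_\sigma$ switches to the second subtree, and finishing that one exposes $u'_\sigma$.

By induction, $0\le F_\sigma\le D_l$, so the second bracket in (4.1) is at least the first. Hence
$$\frac{\partial F_\sigma}{\partial\alpha_\sigma}\ge R_l\big[(1-\chi(\alpha_\sigma))A_{\sigma0}+\chi(2\alpha_\sigma)\big],\qquad\frac{\partial F_\sigma}{\partial\beta_\sigma}=R_l\chi(\alpha_\sigma)A_{\sigma1}.\tag{4.2}$$

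Let $G_\sigma$ be the right-hand side of (4.1) with $F_{\sigma0}$ and $F_{\sigma1}$ deleted. Let $w_\sigma$ be the product, over the proper ancestors $\sigma'$ of $\sigma$, of $1-\chi(\alpha_{\sigma'})$ or $\chi(\alpha_{\sigma'})$, according as the path to $\sigma$ passes through $\sigma'0$ or $\sigma'1$. The weights $w_\sigma$ at each level sum to one, and $F_{\rm root}=\sum_\sigma w_\sigma G_\sigma$. For $0\le j\le J$, define
$$H_j=\sum_{l\ge\max[j,1]}Q_l-\sum_{l>j}\ \sum_{\sigma\text{ at level }l}w_\sigma G_\sigma.$$
The hard function is $H=H_0=\sum_lQ_l-F_{\rm root}$. It satisfies $H\ge-D_J$ and $H(0)\le0$.

**Lemma 4.1.** *There is $C_0\ge1$, depending only on $p$, such that for $0\le j\le J$ and $2\le k\le p+1$,*
$$|H_j-H|\le C_0D_j,\qquad\|\nabla^kH_j\|\le C_0\sum_{l\ge\max[j,1]}D_lR_l^{-k}.$$

*Proof.* The part of $F_{\rm root}$ omitted from $H_j$ is a convex combination of the $F_\sigma$ at level $j$, so it lies in $[0,D_j]$. For $j\ge1$, the omitted $Q_l$ add up to at most $CR_j\le CD_j$. This proves the first bound.

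Fix a level $l$. For $\sigma$ at this level, $G_\sigma$ involves only blocks of levels $l$ and $l-1$. Therefore $\|\nabla^iG_\sigma\|\le CD_lR_l^{-i}$ for $0\le i\le p+1$.

Expand $\nabla^iw_\sigma$ by assigning each of the $i$ derivatives to a level $l'>l$. Fix one assignment and sum the norms over $\sigma$, working upward through the tree. At a level receiving no derivative, the two factors belonging to each node sum to one. At a level receiving $i'\ge1$ derivatives, their norms sum to at most $CR_{l'}^{-i'}$. Summing over the assignments gives
$$\sum_\sigma\|\nabla^iw_\sigma\|\le C\Big(\sum_{l'>l}R_{l'}^{-1}\Big)^i\le CR_l^{-i}.$$
By Leibniz's rule, the terms $w_\sigma G_\sigma$ of level $l$ contribute at most $CD_lR_l^{-k}$. So does $Q_l$, since $\|\nabla^kQ_l\|\le CR_l^{1-k}$. ∎

**Lemma 4.2.** *If $\beta_{\rm root}(x)\le2$, then $\|\nabla H(x)\|\ge1/2$.*

*Proof.* We consider two cases.

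*Case 1: $\|X_j\|\ge4R_j$ for some $j$.* Take the largest such $j$. Either $j=J$ or $\|X_j\|\le\|X_{j+1}\|<12R_j$. In both situations $\nabla Q_j=X_j/R_j$, padded with zeros.

Obtain $Y$ from $X_j$ by zeroing every block whose norm is below $3R_l/2$, where $l$ is its level. The squared norm removed is at most $\frac92\sum_{l\le j}R_l^2\le8.1R_j^2$, so $\|Y\|\ge2R_j$.

In the direction $Y/\|Y\|$, the derivative of $F_{\rm root}$ is zero, because $\pi$ is radially constant on the retained blocks. The derivative of every $Q_l$ is nonnegative, and that of $Q_j$ is $\|Y\|/R_j\ge2$.

*Case 2: $\|X_j\|<4R_j$ for all $j$.* Walk down from the root, maintaining $\beta_\sigma\le2$, as follows.

- If $1\le\alpha_\sigma\le2$, or if $\alpha_\sigma<1$ and $A_{\sigma0}=1$, select $\alpha_\sigma$.
- If $\alpha_\sigma>2$ and $A_{\sigma1}=1$, select $\beta_\sigma$.
- Otherwise move to $\sigma0$ if $\alpha_\sigma<1$, and to $\sigma1$ if $\alpha_\sigma>2$. This child has $A<1$, so it is not a leaf and has $\beta<2$.

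The walk selects a quantity $y=u^T\pi(\xi)\le2$ at a node $\sigma$ of some level $l$. Here $\xi$ is the corresponding block divided by $R_l$.

At all ancestors of $\sigma$, $\chi(\alpha)$ is locally constant. Near $x$, therefore, $F_{\rm root}$ depends on the blocks of level $l$ only through $F_\sigma$ and a nonnegative multiple of $\chi(\beta_\sigma)$. By (4.2), the gradient of $H$ in the selected block is
$$W=\eta_1\xi-\eta_2\nabla\pi(\xi)u,\qquad\eta_1=\sum_{j\ge l}R_l/R_j\in[1,3],\qquad\eta_2\ge1.$$

Let $t=\|\xi\|<4$. If $t\le1/2$, then $\nabla\pi=6I$ and $\|W\|\ge6-3/2$. Otherwise, with $e=\xi/t$,
$$\nabla\pi(\xi)=\frac6{h(t)}\Big(I-\frac{th'(t)}{h(t)}ee^T\Big),\qquad\frac6{h(t)}\ge\frac32,\qquad0\le\frac{th'(t)}{h(t)}\le1.$$
As $t/h(t)$ is nondecreasing, it is at least $1/2$. Thus $y\le2$ gives $u^Te\le2/3$. If $u^Te\ge0$, the component of $W$ orthogonal to $e$ has norm at least $\frac32\cdot\frac{\sqrt5}{3}>1$. If $u^Te<0$, then $e^TW\ge t>1/2$. ∎

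**Lemma 4.3.** *Suppose that an algorithm receives the values and all derivatives of $H_0,\dots,H_J$ at each query. With probability at least $9/10$, its first $N$ queries all satisfy $\|\nabla H\|\ge1/2$.*

*Proof.* List the quantities of the subtree at $\sigma$ recursively: those of $\sigma0$, then $\alpha_\sigma$, then those of $\sigma1$, then $\beta_\sigma$. Call the complete list $y_1,\dots,y_N$, so that $y_N=\beta_{\rm root}$. Number the keys accordingly.

For $i\ge2$, $y_i$ enters the terms $w_\sigma G_\sigma$ only through $\chi(y_i)$, $\chi(2y_i)$, and factors $y_i+6$. Each such factor is multiplied by $\chi(2y_i)$ or by $\chi(y_{i-1})$. Indeed, $\chi(y_{i-1})$ is

- $A_{\sigma0}$ or $A_{\sigma1}$, if $y_i$ belongs to a level $l\ge2$;
- $\chi(\alpha_\sigma)$, if $y_i=\beta_\sigma$ at level one;
- a factor of $w_\sigma$, if $y_i=\alpha_\sigma$ at level one.

Consequently, if $y_i(x)<1/2$ for all $i\ge k$, then replacing the keys of index greater than $k$ by zero changes no $H_j$ near $x$.

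Consider a simulated run in which the $k$th query is answered after this replacement. Its $k$th query is independent of the keys of index $i\ge k$. At that query, each such $y_i$ has second moment at most $36/d$. Hence $y_i\ge1/2$ has probability at most $144/d$.

With probability at least $1-144N^2/d=9/10$, this occurs for no pair $k\le i\le N$. The simulated and true runs then agree for $N$ queries. At each of them $y_N<1/2$, so Lemma 4.2 applies. ∎

### 4.2. From the hard function to constraints.

We use $H$ in one constraint with a small slope. Its approximations supply steeper constraints, which enforce A3 but are inactive at nearly feasible points.

**Theorem 4.4.** *Let $p\ge1$, $\tau\in[1/2,1)$, and $\epsilon_P,\epsilon_D\in(0,1/2]$. If $\nu=1$, assume that $\log(1/\epsilon_P)\le\epsilon_D^{-1/2}$. For every algorithm there is a $C^\infty$ problem (2.1) with the following properties.*

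1. *It has only inequality constraints, and its starting point is feasible.*
2. *It satisfies A1–A3, and $\nabla c$ is Lipschitz continuous, with all constants depending only on $p$ and $\tau$.*
3. *With probability at least $9/10$, none of the first $\lceil\Lambda\rceil$ queries is an $(\epsilon_P,\epsilon_D)$-KKT point.*

*Proof.* *Construction.* Let
$$a=\bar\epsilon^{\,\gamma},\qquad b=\bar\epsilon^{\,\omega},\qquad J=\lceil\log\Lambda\rceil,\qquad\delta_l=2^l/\Lambda.$$
Then $N\ge\Lambda$ and $1\le\delta_J<2$. By (2.5), $\delta_0^p=a\epsilon_D^{p+1}\le b^p$.

Fix $\eta\in(0,2/5]$, depending only on $\nu$, with $\eta<|1-1/\nu|$ if $\nu\ne1$. Set
$$\psi_l=2^{-\eta l}+2^{-\eta(J-l)}+1/J,\qquad R_l=\kappa_R\,\psi_l\,\delta_l/\epsilon_D.$$
The ratios $R_{l+1}/R_l$ lie in $[2^{1-\eta},2^{1+\eta}]\subset[3/2,3]$. Moreover,
$$D_l=36\kappa_R(\delta_l/\epsilon_D)\sum_{i\le l}\psi_i,\qquad\sum_{i\le J}\psi_i\le C.$$
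We can thus fix $\kappa_R>0$, depending only on $p$ and $\tau$, so that $5C_0\epsilon_DD_l\le\delta_l$ for all $l$.

Let $g_j=5\epsilon_DH_j$ and $g=g_0$. Then $g\ge-2$. For $j\ge1$ and $2\le k\le p+1$, Lemma 4.1 and a geometric series of ratio at most $8/9$ give
$$|g_j-g|\le\delta_j,\qquad\|\nabla^kg_j\|\le9\delta_jR_j^{-k},\qquad\|\nabla^kg\|\le9\delta_1R_1^{-k}.\tag{4.3}$$

Let $\mathcal J=\{1\le j\le J\mid\delta_j\ge b\}$ if $\gamma>0$, and $\mathcal J=\emptyset$ if $\gamma=0$. In the first case, the smallest $j\in\mathcal J$ has $\delta_j\le2b$. With $a_j=\delta_j^{\gamma/\omega}$, consider
$$\min_{x,z}\ z\quad\text{s.t.}\quad c_0=a\,(g(x)-z)\le0,\qquad c_j=a_j\,(g_j(x)-z-4\delta_j)\le0\quad(j\in\mathcal J).$$
Writing $t=g(x)-z$, we have
$$c_0=at,\qquad a_j(t-5\delta_j)\le c_j\le a_j(t-3\delta_j).\tag{4.4}$$
The feasible set is $\{t\le0\}$. It contains the origin, which is our starting point.

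*Assumption A1.* Since $\psi_1\ge1/2$, we have $a\delta_1R_1^{-(p+1)}\le Ca\epsilon_D^{p+1}\delta_0^{-p}=C$. For $j\in\mathcal J$,
$$a_j\delta_jR_j^{-(p+1)}=\Big(\frac{\epsilon_D\,\delta_j^{1/\nu-1}}{\kappa_R\,\psi_j}\Big)^{p+1}.$$
The sum of these quantities is at most $C$ in each of the three regimes.

- If $\nu>1$, then $\delta_0\ge\epsilon_D^{\nu/(\nu-1)}$ by (1.1). The numerator is at most $2^{-(1-1/\nu)j}$, while $\psi_j\ge2^{-\eta j}$.
- If $\nu<1$, the numerator is at most $C2^{-(1/\nu-1)(J-j)}$, while $\psi_j\ge2^{-\eta(J-j)}$.
- If $\nu=1$, the sum is at most $CJ(\epsilon_DJ)^{p+1}$, and $J\le C\epsilon_D^{-1/2}$ by hypothesis.

By (4.3), $\|\nabla^{p+1}c\|\le C$. Since $R_j^{-2}\le1+R_j^{-(p+1)}$ and $a\delta_1+\sum_ja_j\delta_j\le C$, also $\|\nabla^2c\|\le C$.

*Assumptions A2 and A3.* If $\gamma=0$, then $v=t_+$ and $|\partial\theta/\partial z|=2v$, and both assumptions follow.

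Let $\gamma>0$, and take a point of $\mathcal L$ with $t>0$. Set $\bar t=\max[t,b]$ and $\bar a=\bar t^{\,\gamma/\omega}\ge a$. A violated constraint $j\in\mathcal J$ has $\delta_j<t/3$, and the $a_j$ form a geometric sequence. Hence $v\le C\bar at$.

We claim that $t\le20$, and that some constraint has a slope $a'\ge20^{-\gamma/\omega}\bar a$ and a value of at least $a't/2$. If $t\le20b$, take $c_0$. Otherwise take the largest $j\in\mathcal J$ with $\delta_j\le t/10$. Then $c_j\ge a_jt/2$ by (4.4). Also $j<J$, since otherwise $c_J\ge5$. Thus $t/20<\delta_j<1$, which proves the claim.

Every constraint decreases with $z$, so
$$\|\nabla\theta\|\ge|\partial\theta/\partial z|\ge\bar a^2t/C.$$
On the other hand, $(\bar at)^\gamma\le(\bar t^{\,1/\omega})^\gamma=\bar a$, and therefore
$$\theta^\tau=v^{1+\gamma}\le C\bar a^2t.$$
This is A3. Finally, $z=g-t\ge-22$ on $\mathcal L$ and $\|\nabla f\|=1$, which gives A2.

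*Hardness.* At an $(\epsilon_P,\epsilon_D)$-KKT point, $t\le\epsilon_P/a\le b$. By (4.4), $c_j\le-2a_j\delta_j\le-2\bar\epsilon$ for $j\in\mathcal J$, so only $c_0$ can have a nonzero multiplier $\mu$.

The dual condition then reads $\|(\mu a\nabla g,\ 1-\mu a)\|\le\epsilon_D\le1/2$. It forces $\mu a\ge1/2$ and $\|\nabla g\|\le2\epsilon_D$, that is, $\|\nabla H\|\le2/5$.

By Lemma 4.3, with probability at least $9/10$ none of the first $N$ queries is such a point. Averaging over the keys gives one fixed problem with this property. ∎

The problem has at most $J+1=O(\log\Lambda)$ constraints, and its dimension is polynomial in $\Lambda$.

### 4.3. The additive term.

The remaining term of (1.2) is already needed in one variable.

**Lemma 4.5.** *For all $\epsilon_P,\epsilon_D\in(0,1/2]$, the conclusion of Theorem 4.4 holds with $\lceil\Lambda\rceil$ replaced by an integer $N'\ge\log_{p+3}\log(1/\epsilon_P)-C$.*

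*Proof.* Let $B\in C^\infty(\mathbb R)$ equal $1$ on $[-1/2,1/2]$ and vanish outside $(-1,1)$. Take a small constant $\ell_1>0$ and set $\ell_{k+1}=\ell_k^{p+3}$. Let $N'\ge1$ be the largest index with $\ell_{N'+1}\ge2\epsilon_P$. If there is none, the statement holds with $N'=0$.

Set $z_1=0$, and draw the increments $z_{k+1}-z_k$ independently and uniformly from $[0,\ell_k^{p+2}]$. Starting from $z=1$, minimize $z$ subject to
$$c(z)=-z+\sum_{k=1}^{N'}(z_{k+1}-z_k)\,B\big((z-z_k)/\ell_k\big)\le0.$$
For small $\ell_1$, the sum and its first $p+1$ derivatives are bounded by $1/2$, and $|z_i-z_k|\le\ell_k/2$ for $i\ge k$. Hence $c'\le-1/2$, the assumptions hold, and the root of $c$ is $z_{N'+1}$. An $(\epsilon_P,\epsilon_D)$-KKT point has $|c|\le\epsilon_P$, so it lies within $2\epsilon_P$ of this root.

Simulate a run in which the $k$th query is answered using only the first $k$ terms of the sum. That query is independent of $z_{k+1}-z_k$. It therefore lies within $2\ell_{k+1}$ of $z_{k+1}$ with probability at most $4\ell_k$.

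If it does not, it is farther than $\ell_{k+1}$ from every $z_i$ with $i>k$. The simulated answer is then correct, and the query is not an approximate KKT point. It remains to choose $\ell_1$ so that $\sum_k4\ell_k\le1/10$. ∎

## 5. Discussion.

Theorems 3.3 and 4.4 and Lemma 4.5 establish (1.2), with the provisos stated after that formula. Table 5.1 compares the result with the bound of [2] under the Łojasiewicz inequality.

**Table 5.1.** *Evaluation complexity of unscaled KKT points. The last row omits the additive $\log\log(1/\epsilon_P)$.*

| | $p=1$ | $p=2$ | general $p$ |
|---|---|---|---|
| Bound of [2], $\epsilon_P=\epsilon_D=\epsilon$ | $\epsilon^{-5}$ | $\epsilon^{-7/2}$ | $\epsilon^{-2-3/p}$ |
| Optimal order, $\epsilon_P=\epsilon_D=\epsilon$ | $\epsilon^{-1-2\tau}$ | $\epsilon^{-1-\tau}$ | $\epsilon^{-1-2\tau/p}$ |
| Range in which $\nu>1$ | $\tau<3/4$ | $\tau<5/6$ | $\tau<1-\frac1{2p+2}$ |
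| Optimal order, $\epsilon_P\le\epsilon_*$ | $\epsilon_D^{-\frac{4-4\tau}{3-4\tau}}$ | $\epsilon_D^{-\frac{6-6\tau}{5-6\tau}}$ | $\epsilon_D^{-\frac{\nu}{\nu-1}}$ |

For every $\tau>1/2$, the optimal order exceeds the unconstrained one. Degeneracy therefore has a real price, although a much smaller one than the first row suggests. The last row is the unconstrained formula with $p+1$ replaced by $\nu$. At high primal accuracy, degeneracy thus acts as a reduction in the order of the model.

The lower bound uses inequality constraints. For $1/2<\tau<3/4$ this cannot be avoided, because the Łojasiewicz inequality then improves itself for equalities.

**Theorem 5.1.** *Suppose that $q=0$, that $\nabla c$ is $L$-Lipschitz on $\mathbb R^n$, and that A3 holds with $\tau<3/4$. Then A3 holds with exponent $1/2$ and a constant depending only on $L$, $\kappa$, and $\tau$. If A1–A2 also hold, then $O(\epsilon_D^{-(p+1)/p}+\log\log(1/\epsilon_P))$ evaluations suffice.*

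*Proof.* In this proof, constants depend only on $L$, $\kappa$, and $\tau$. Let $\beta=2\omega-1>0$, and let $d_0$ be a small constant. By (2.3), $v\ge\operatorname{dist}(\cdot,\mathcal F)^{1/\omega}/C$ within distance $2d_0$ of $\mathcal F$.

Let $x$ be at distance $d\in(0,d_0]$ from $\mathcal F$, with nearest point $y$. Let $x'=2x-y$ be at distance $d'\le2d$ from $\mathcal F$, with nearest point $y'$. We use twice the inequality
$$\|c(w+s)-2c(w)+c(w-s)\|\le L\|s\|^2.$$

First, taking $w=x$ gives
$$v(x')\le2v(x)+Ld^2\le2v(x)(1+Cd^\beta).$$
Second, the midpoint $w$ of $y$ and $y'$ satisfies $v(w)\le2Ld^2$ and $\|x-w\|=d'/2$. By (2.3), $d\le d'/2+Cd^{2\omega}$, so
$$d'\ge2d(1-Cd^\beta)\ge3d/2.$$
Together these give $v(x')/d'\le(1+Cd^\beta)\,v(x)/d$.

Repeat the reflection until the distance lies in $(d_0,2d_0]$. There the ratio of $v$ to the distance is bounded below by a positive constant. The distances grow geometrically, so the product of the factors $1+Cd^\beta$ is bounded. Thus $v(x)\ge d/C$.

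Expanding $c(y)=0$ about $x$ and multiplying by $c(x)/v(x)$ gives $\|\nabla v(x)\|\ge v(x)/d-Ld/2$. By (2.3), $\|\nabla v\|$ is therefore bounded away from zero where $0<v\le v_1$, for a constant $v_1>0$. Where $v_1\le v\le1$, the same follows from (2.2). This is A3 with exponent $1/2$, and Theorem 3.3 completes the proof. ∎

The example $c(x)=x^2$ shows that the first assertion fails at $\tau=3/4$.

## 6. Conclusions.

Under Assumptions A1–A3, we have determined how the number of evaluations needed for an unscaled KKT point depends on the two tolerances, the order of the derivatives, and the Łojasiewicz exponent. High-order derivatives do more than lower an exponent. Once $2(1-\tau)(p+1)>1$, they remove the polynomial growth of the cost as $\epsilon_P\to0$.

Three questions are not settled here. The first is the borderline case $\nu=1$ with exponentially small $\epsilon_P$. The second is the exact complexity for equality constraints alone when $\tau\ge3/4$. The third is whether the optimal bound can be attained without solving (2.7) globally, a task that needs no evaluations but may be computationally expensive.
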